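# StagedSecAgg: Trading Rounds for Offline Cost in Perfectly Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets a server add the models of $N$ users while up to $T$ users collude with it and up to $D$ drop out. LightSecAgg does this with perfect privacy in two online rounds. For models of length $d$, however, each user exchanges $\Theta(Nd/(N-T-D))$ symbols offline, which is $\Theta(Nd)$ at the threshold $T+D=N-1$. We determine how far additional rounds reduce this cost.

We consider honest-but-curious parties, long models over a field of size at least $N$, and an offline phase without dropouts. The output must be the sum over the survivors of some round. Let $\rho=(N-T)/(N-T-D)$. For every fixed number $R\ge2$ of online rounds, the optimal offline cost per user is

$$\Theta\big(\rho^{1/\lfloor R/2\rfloor}\big)\,d\ \text{ with a dealer},\qquad \Theta\Big(\tfrac{N}{N-T}\,\rho^{1/\lfloor R/2\rfloor}\Big)\,d\ \text{ without one}.$$

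Thus LightSecAgg is order-optimal even among dealer-free three-round protocols. At $T=N/2$ and $D=N/2-1$, a fourth round lowers the total traffic per user from $\Theta(Nd)$ to $\Theta(\sqrt N d)$. At these parameters, $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient for traffic $d\cdot\mathrm{polylog}\,N$.

## 1 Introduction

In federated learning (FL), a server repeatedly averages models trained on user devices. Secure aggregation hides the individual models and tolerates devices that disappear during the computation [1, 2]. LightSecAgg, due to So et al. [3], gives both guarantees unconditionally whenever $T+D<N$. Its online phase is very cheap, because each user distributes an encoded mask in advance.

The cost of that preparation depends on the slack $N-T-D$. The $O(d)$ offline traffic reported in [3] requires slack proportional to $N$. At the example target stated there, $T=N/2$ and $D=N/2-1$, every user sends a full-length vector to every other user. The effect is visible in the experiments of [3], where the offline time rises from 69 to 191 seconds as the slack falls to one. It is natural to ask whether this cost comes from the security threshold or from the use of only two rounds.

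**Contributions.** We show that it comes from the number of rounds. All results assume perfect privacy against honest-but-curious parties and no offline dropouts. The constructions also assume long models and a field of size at least $N$.

- We construct StagedSecAgg, a $2k$-round protocol with keys of $O(k(\rho^{1/k}+\log\rho))d$ symbols. It keeps the worst-case thresholds of LightSecAgg, and the users can generate its keys themselves. It may aggregate the survivors of a later round than the first.
- For each fixed number of rounds, we prove a matching lower bound for all protocols, linear or not, that aggregate the survivors of some round.
- We also consider protocols that may include any of the users who dropped midway, as a function of the dropout pattern. They need $\Omega(\rho^{1/(R-1)}/R^2)d$ symbols. This exponent is tight for $T=0$. For $T>0$ we do not determine the exponent of this relaxed problem.

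**Related works.** Zhao and Sun [4] found the optimal online rates of two-round aggregation. Without dropouts, Yi et al. [5] showed that the optimal total key-distribution traffic is $N(N-1)d/(N-T)$, and Sun [6] showed that interaction does not lower the user-to-user traffic. With dropouts, Zhu, Wan and Caire [7] determined the key-distribution traffic within a factor of two for protocols with a masked upload and a mask-elimination phase. Our results concern $R\ge3$, where interaction turns out to save a polynomial factor. SecAgg and SecAgg+ [1, 2] are only computationally private, so our lower bounds do not apply to them.

The closest precedent for our converse is Sun's linear key bound for an oblivious server [8], which replays one set of uploads under many dropout patterns. We apply that idea to every round of a random pattern. We also use the standard cut-and-paste and coalition-averaging arguments (see [6]).

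Our protocol borrows bivariate keys from key predistribution [9, 10], restarts from player elimination [11], and randomness extraction from Damgård and Nielsen [12]. Layered keys for a user set that is chosen later appear in [13]. Tradeoffs between time and communication for fault-tolerant sums, without privacy, are studied in [14].

## 2 Problem Setting

User $i\in[N]$ holds $\mathbf x_i\in\mathbb F_q^d$. Fix $T\ge0$ and $D\ge1$ with $T+D<N$, and write

$$U=N-D,\qquad \gamma=U-T,\qquad \rho=(N-T)/\gamma .$$

All parties have independent private coins. The *offline phase* does not use the inputs and has no dropouts. In it, a dealer may give each user a key, and users may exchange private messages.

The *online phase* has $R$ rounds. A *dropout pattern* $\pi$ is a chain $[N]=\mathcal U_0\supseteq\mathcal U_1\supseteq\dots\supseteq\mathcal U_R$ with $|\mathcal U_R|\ge U$. In round $r$, each user in $\mathcal U_{r-1}$ sends an upload to the server and may send private messages to other users. Only the messages from $\mathcal U_r$ arrive in time to be used. The server then announces $\mathcal U_r$ and may reply to the users. Message lengths depend only on the pattern so far.

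We require two guarantees.

- **Dropout-resiliency guarantee.** Each pattern determines a set $\mathcal O=\mathcal O(\pi)$ with $\mathcal U_R\subseteq\mathcal O\subseteq\mathcal U_1$, and the server always outputs $\sum_{i\in\mathcal O}\mathbf x_i$. In a *snapshot protocol*, $\mathcal O(\pi)$ is always one of $\mathcal U_1,\dots,\mathcal U_R$. The protocols of [1–4] all aggregate the survivors of one round.
- **Privacy guarantee.** Fix any pattern and any set $\mathcal T$ of at most $T$ users. The *view* consists of the server's coins and replies, all uploads including late ones, and everything held by $\mathcal T$. Its distribution depends on the inputs only through $(\mathbf x_i)_{i\in\mathcal T}$ and $\sum_{i\in\mathcal O}\mathbf x_i$.

The *private record* $P_i$ of user $i$ consists of its key and all private messages that it sends or receives. A protocol has *load* $M$ if no private record ever exceeds $Md$ symbols. It is *dealer-free* if, like LightSecAgg, it has no dealer and uses private links only offline. We ignore the cost of announcing the sets $\mathcal U_r$, which does not grow with $d$.

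**Goal.** Find the least load that is possible in $R$ rounds when $d$ is large.

## 3 Overview of the Baseline Protocol: LightSecAgg

User $i$ draws a mask $\mathbf z_i$ and encodes it into $N$ shares of $d/\gamma$ symbols, one for each user. Any $U$ shares determine the mask, and any $T$ reveal nothing. In round 1 the user uploads $\mathbf x_i+\mathbf z_i$. In round 2 each survivor uploads the sum of the shares that it received from $\mathcal U_1$, and the server decodes $\sum_{i\in\mathcal U_1}\mathbf z_i$. This is a dealer-free snapshot protocol of load $2(N-1)/\gamma$.

One could run it with a larger slack and restart if too many users drop. There are two obstacles. First, late messages may complete the abandoned run, so that the server learns two different sums. Second, a restart with slack one among the more than $T$ remaining users still costs $\Omega(Td)$ per user.

## 4 StagedSecAgg Protocol

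The protocol runs in stages. A stage starts with at most $T+G$ users and succeeds if at least $T+g$ remain. Up to a logarithmic term, its keys have $O(G/g)d$ symbols, however large $T$ is.

We first illustrate the main idea. Each user stores only a few leading coefficients of some random polynomials. These suffice to unmask weighted sums of uploads whose weights form a low-degree polynomial in the user's index. The indicator of the surviving set is not such a polynomial. We therefore have every user upload its model *twice*, and weight the two copies by $w$ and $1-w$.

Consider users $1,2,3$. If user 1 drops between the two uploads, the server takes $w(Y)=Y$. The first copies get weights $(1,2,3)$ and the second copies get $(0,-1,-2)$. Each model has total weight one, and the missing copy is not needed. If user 1 misses both uploads, the server takes $w(Y)=Y-1$, so users 2 and 3 get weights $(1,2)$ and $(0,-1)$.

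### 4.1 General Description of StagedSecAgg

Fix $k\ge1$ and distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. Put

$$\tau=\lceil\rho^{1/k}\rceil,\qquad g_j=\min\{N-T,\ \gamma\tau^{k-j}\}\quad(0\le j\le k).$$

Then $g_0=N-T$, $g_k=\gamma$ and $g_{j-1}\le\tau g_j$. Stage $j$ uses rounds $2j-1$ and $2j$ and its own independent randomness. Within this stage write

$$G=g_{j-1},\qquad g=g_j,\qquad n=T+G,\qquad e=G-g.$$

The *scales* of the stage are the numbers $L\in\{g,2g,4g,\dots\}$ with $L\le N-T$. At scale $L$, vectors are cut into $d/L$ blocks of length $L$. Several scales are used because an unknown number of colluders may already have dropped out.

**Offline keys.** For each scale $L$ and each block, the dealer draws uniform polynomials $F(X,Y)$ and $F'(X,Y)$ of degree less than $n+2L$ in each variable. For a univariate polynomial $\varphi$, let $\mathrm{Top}_t(\varphi)$ be the list of its coefficients of degree at least $n-t$. User $i$ receives

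$$\mathrm{Top}_{G+L}\text{ of }F(X,\alpha_i)\text{ and }F'(X,\alpha_i),\qquad \mathrm{Top}_{2G}\text{ of }F(\alpha_i,Y)\text{ and }F'(\alpha_i,Y).$$

If $j<k$, the dealer also draws a uniform polynomial $\mathbf f(X)=\sum_{t=0}^T\mathbf f_tX^t$ with coefficients in $\mathbb F_q^d$, and gives $\mathbf f(\alpha_i)$ to user $i$. If $j=k$, set $\mathbf f=0$.

**Start of the stage.** At most $n$ users remain. Extend them by a fixed rule to a set $S$ of exactly $n$ users. The added users send nothing. For $a\in S$ and a polynomial $\varphi$, define

$$\lambda_a=\prod_{a'\in S\setminus\{a\}}(\alpha_a-\alpha_{a'})^{-1},\qquad \langle\varphi\rangle=\sum_{a\in S}\lambda_a\varphi(\alpha_a).$$

By Lagrange interpolation, $\langle\varphi\rangle$ is the coefficient of degree $n-1$ whenever $\deg\varphi\le n-1$. In particular it vanishes when $\deg\varphi\le n-2$. Hence

$$\mathrm{Top}_t(\varphi)\text{ determines }\langle\varphi\psi\rangle\text{ for every }\psi\text{ of degree less than }t. \tag{1}$$

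Each remaining user $b$ splits $\mathbf x_b+\lambda_b\mathbf f(\alpha_b)$ into uniformly random additive shares, one for each scale. It splits $\mathbf x_b$ independently in the same way.

We describe one block at one scale $L$. Let $u_b,v_b\in\mathbb F_q^L$ be the corresponding blocks of the two shares. Write $h_a=(1,\alpha_a,\dots,\alpha_a^{e+L-1})$. For $y\in\mathbb F_q^L$, let $\hat y$ be $y$ preceded by $e$ zeros.

**First upload.** Put $\kappa_{ab}=\lambda_a\lambda_bF(\alpha_a,\alpha_b)$. User $b$ uploads

$$A_b=\hat u_b+\sum_{a\in S}\kappa_{ab}h_a .$$

The coordinates of the sum are $\lambda_b\langle F(X,\alpha_b)X^t\rangle$ for $t<e+L$, so user $b$ can compute them by (1).

Let $S_1=\mathcal U_{2j-1}$ and $E=S\setminus S_1$. If $|E|>e$, the stage fails and its second round is idle.

**Second upload.** Put $Q(Y)=\prod_{a\in E}(Y-\alpha_a)$ and $\kappa'_{ab}=\lambda_a\lambda_bQ(\alpha_b)F'(\alpha_a,\alpha_b)$. Each $b\in S_1$ uploads

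$$A'_b=\hat v_b+\sum_{a\in S}\kappa'_{ab}h_a,$$

which it can again compute by (1). Let $\mathcal W$ be the affine space of monic multiples of $Q$ of degree $G-1$. For $a\in S$ and $w\in\mathcal W$, define

$$\eta_a(w)=\sum_{b\in S_1}\big[w(\alpha_b)\kappa_{ab}+(1-w(\alpha_b))\kappa'_{ab}\big]. \tag{2}$$

Both $w$ and $Q$ vanish at the points of $E$, so

$$\eta_a(w)=\lambda_a\big\langle F(\alpha_a,Y)\,w\big\rangle+\lambda_a\big\langle F'(\alpha_a,Y)\,Q\,(1-w)\big\rangle .$$

The multipliers $w$ and $Q(1-w)$ have degree less than $2G$, so user $a$ can compute $\eta_a$ by (1). Each $a\in S_1$ also uploads this affine function of $w$, which takes at most $G$ symbols.

Let $S_2=\mathcal U_{2j}$. The stage succeeds if $|S_2|\ge T+g$ and fails otherwise.

**Aggregate-model recovery.** After a failure, fewer than $T+g_j$ users remain and stage $j+1$ begins. Stage $k$ cannot fail.

After a success, $|S\setminus S_2|\le e\le G-1$. By interpolation, some $w\in\mathcal W$ equals 1 at the points of $S_1\setminus S_2$. The server uses this $w$ in every block and computes

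$$\sum_{b\in S_1}w(\alpha_b)A_b+\sum_{b\in S_2}(1-w(\alpha_b))A'_b=\hat y+\sum_{a\in S}\eta_a(w)h_a, \tag{3}$$

where $y=\sum_{b\in S_1}[w(\alpha_b)u_b+(1-w(\alpha_b))v_b]$.

At most $e$ of the values $\eta_a(w)$ are missing. The first $e$ coordinates of (3) form a Vandermonde system that determines them, and the other coordinates then give $y$. Concatenating the blocks and adding the scales gives

$$\sum_{b\in S_1}\mathbf x_b+\langle w\mathbf f\rangle=\sum_{b\in S_1}\mathbf x_b+\mathbf f_T. \tag{4}$$

The equality holds because $w$ is monic of degree $n-1-T$.

If $j=k$, this is the output. Otherwise the survivors upload $\mathbf f(\alpha_i)$ in round $2j+1$. At least $T+1$ values arrive, so the server can remove $\mathbf f_T$. All later rounds are idle. The polynomial $\mathbf f$ of a failed stage is never opened.

### 4.2 Extension to the Dealer-Free Setting

The keys are linear functions $\Lambda_i\omega$ of a uniform seed $\omega$, so the extraction method of [12] applies. Cut the models into $N-T$ equal parts and run one copy of the protocol on each part. Every user $a$ draws a seed $\omega_a$ for a single copy and sends $\Lambda_i\omega_a$ to each user $i$. For $0\le t<N-T$, copy $t$ uses the seed $\sum_a\alpha_a^t\omega_a$. Each user computes its keys by linearity.

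## 5 Theoretical Analysis

### 5.1 Theoretical Guarantees

Let $\ell=1+\lfloor\log_2\rho\rfloor$. We call $d$ *suitable* for a construction if all its block lengths divide evenly. This holds for every multiple of an integer that depends only on $N$, $T$, $D$ and the number of rounds.

**Theorem 1.** *Let $q\ge N$, $k\ge1$ and $\tau=\lceil\rho^{1/k}\rceil$, and let $d$ be suitable. StagedSecAgg is a $2k$-round snapshot protocol with load*

$$M\le k(12\tau+10\ell+1).$$

*Each user uploads at most $(k(6\tau+2\ell)+1)d$ symbols. The dealer-free version has the same uploads and load at most $2M(N-1)/(N-T)$.*

For the lower bounds, given a protocol of load $M$, put $\mu=M(N-T-1)/(N-1)$ if it is dealer-free and $\mu=M$ otherwise. These bounds hold for all $q$ and $d$.

**Theorem 2.** *Let $R\ge2$ and $k=\lfloor R/2\rfloor$. Every $R$-round snapshot protocol satisfies*

$$\mu\ge\frac{\rho^{1/k}}{14k}.$$

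**Theorem 3.** *Every protocol with $R\ge2$ rounds, snapshot or not, satisfies*

$$\mu\ge\frac{\rho^{1/(R-1)}}{10(R-1)^2}.$$

*For $T=0$, $q\ge N$ and suitable $d$, some $R$-round protocol, in general not a snapshot protocol, has load at most $(R-1)\lceil\rho^{1/(R-1)}\rceil+1$.*

The proofs are in Appendices A–C. For fixed $k$ we have $\ell=O(\rho^{1/k})$, so Theorems 1 and 2 match.

**Corollary 1.** *Let $q\ge N$, fix $R\ge2$, and allow $d$ to be large. The optimal load of $R$-round snapshot protocols is $\Theta(\rho^{1/\lfloor R/2\rfloor})$. For dealer-free snapshot protocols it is $\Theta\big(\frac N{N-T}\rho^{1/\lfloor R/2\rfloor}\big)$. The constants depend only on $R$.*

**Corollary 2.** *Let $T=N/2$, $D=N/2-1$ and $q\ge N$, and let $d$ be suitable. A dealer-free snapshot protocol with $O(\log N/\log\log N)$ rounds has total traffic $O(d\log^2N)$ per user. Every protocol of load $\mathrm{polylog}\,N$, snapshot or not, needs $\Omega(\log N/\log\log N)$ rounds.*

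*Proof.* For the first claim take $k=\lceil\log N/\log\log N\rceil$, so that $\tau=O(\log N)$. For the second we may assume $R\le\log N$. Theorem 3 then gives $(N/2)^{1/(R-1)}\le\mathrm{polylog}\,N$, and taking logarithms proves the claim. ∎

**Remark 1.** The freedom to aggregate a later set of survivors is necessary. If $\mathcal O=\mathcal U_1$ always, then $\mu\ge\rho/3$ for any number of rounds (Appendix B). StagedSecAgg still includes every user that stays to the end, and it reveals only one sum.

### 5.2 Complexity Analysis of StagedSecAgg

**Offline storage cost.** A list $\mathrm{Top}_t$ at scale $L$ has at most $2L+t$ entries. One block therefore needs at most $2(3L+G)+2(2L+2G)=10L+6G$ key symbols. A stage has at most $\ell$ scales, and $\sum_LG/L\le2G/g\le2\tau$. Including $\mathbf f(\alpha_i)$, it needs at most $(12\tau+10\ell+1)d$ symbols.

**Offline communication load.** In Section 4.2, each link carries at most $Md/(N-T)$ symbols in each direction.

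**Communication load during aggregation.** One block takes at most $2(e+L)+G\le3G+2L$ uploaded symbols. A stage thus takes at most $(6\tau+2\ell)d$. Opening $\mathbf f$ takes $d$ more symbols and happens at most once.

*Table 1. Cost per user without a dealer, for $T=N/2$ and $D=N/2-1$.*

| Protocol | Online rounds | Offline traffic | Worst-case upload |
|---|---|---|---|
| LightSecAgg | 2 | $\Theta(Nd)$ | $2d$ |
| Any snapshot protocol | 3 | $\Omega(Nd)$ | unrestricted |
| StagedSecAgg | 4 | $\Theta(\sqrt Nd)$ | $O(\sqrt Nd)$ |
| StagedSecAgg | $2k$, fixed | $\Theta(N^{1/k}d)$ | $O(N^{1/k}d)$ |
| StagedSecAgg | $O(\log N/\log\log N)$ | $O(d\log^2N)$ | $O(d\log^2N)$ |

Total traffic falls, but the online upload is larger than in LightSecAgg. The gain is asymptotic, and we claim no speedup at the scale $N=200$ tested in [3].

## 6 Conclusion and Future Works

For long models and any fixed number of rounds, we determined the offline cost of perfectly private snapshot aggregation up to constant factors. Two questions remain. The first is whether the same load is possible with only $O(d)$ upload per round. The second is the optimal exponent for non-snapshot protocols with $T>0$, which lies between $1/(R-1)$ and $1/\lfloor R/2\rfloor$.

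## Appendix

### A Proof of Theorem 1

**(Dropout-resiliency guarantee)** Some stage $j$ succeeds. By (3) and (4), the server obtains the sum over $\mathcal O=\mathcal U_{2j-1}$ within $2k$ rounds. The costs were counted in Section 5.2.

**(Privacy guarantee)** Fix a pattern and a set $\mathcal T$ with $|\mathcal T|\le T$. Change each input $\mathbf x_b$ by $\Delta_b$, where $\Delta_b=0$ for $b\in\mathcal T$ and $\sum_{b\in\mathcal O}\Delta_b=0$. We give a fixed translation of the randomness that leaves the view unchanged. Translations preserve the uniform distribution, so this proves privacy.

Stages that are not run need no change. Consider a stage that is run.

*Step 1: the polynomial $\mathbf f$.* Let $\sigma=\sum_{b\in S_1}\Delta_b$. Add to $\mathbf f$ the polynomial

$$\delta\mathbf f(X)=-\sigma X^{T-|\mathcal T|}\prod_{i\in\mathcal T}(X-\alpha_i).$$

The colluders' values of $\mathbf f$ do not change. If the stage succeeds, then $S_1=\mathcal O$ and $\sigma=0$. So an opened polynomial does not change, and $\mathbf f$ remains zero in stage $k$.

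*Step 2: the scale.* Let $c=|\mathcal T\setminus S|$. Since $c\le N-n$, we have $g+c\le N-T$. Hence some scale $L$ satisfies $L\le g+c<2L$. For this scale,

$$|S\setminus\mathcal T|\ge G+c\ge e+L,\qquad |S\cup\mathcal T|=n+c<n+2L. \tag{5}$$

Put the whole change of each split vector into its share at scale $L$. This is a translation of the splitting coins, and nothing changes at the other scales. In each block at scale $L$, the changes $\delta u_b$ and $\delta v_b$ are the corresponding blocks of $\Delta_b+\lambda_b\delta\mathbf f(\alpha_b)$ and $\Delta_b$. Both vanish for $b\in\mathcal T$.

*Step 3: the polynomials $F$ and $F'$.* By (5), the vectors $h_a$ with $a\in S\setminus\mathcal T$ span $\mathbb F_q^{e+L}$. So there are linear maps $\theta_a:\mathbb F_q^L\to\mathbb F_q$, zero for $a\in\mathcal T$, such that

$$\sum_{a\in S}\theta_a(y)h_a=\hat y\quad\text{for all }y.$$

We want the changes

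$$\delta\kappa_{ab}=-\theta_a(\delta u_b)\quad(a,b\in S),\qquad \delta\kappa'_{ab}=-\theta_a(\delta v_b)\quad(a\in S,\ b\in S_1).$$

The second family is needed only if the second upload takes place. The factors $\lambda_a\lambda_b$, and $Q(\alpha_b)$ for $b\in S_1$, are nonzero. These equations therefore prescribe values of $\delta F$ and $\delta F'$ on part of the grid indexed by $(S\cup\mathcal T)^2$.

Prescribe zero on the rest of the grid, and interpolate with degree less than $n+c$ in each variable. By (5), these degrees are allowed.

For $i\in\mathcal T$, each of $\delta F(\alpha_i,Y)$ and $\delta F(X,\alpha_i)$ has $n+c$ roots, so it is identically zero. The same holds for $\delta F'$. Hence the colluders' keys do not change.

*Step 4: the uploads.* The change in $A_b$ is $\widehat{\delta u_b}-\sum_a\theta_a(\delta u_b)h_a=0$. In the same way, $A'_b$ does not change. By (2), the change in $\eta_a(w)$ is

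$$-\theta_a\Big(\sum_{b\in S_1}\big[w(\alpha_b)\delta u_b+(1-w(\alpha_b))\delta v_b\big]\Big).$$

For every $w\in\mathcal W$, the argument of $\theta_a$ is a block of $\sigma+\langle w\,\delta\mathbf f\rangle=\sigma-\sigma=0$. Thus no upload changes, whether timely or late.

**(Dealer-free version)** For each copy $t$, the argument above gives a seed translation $\delta_t$ with $\Lambda_i\delta_t=0$ for all $i\in\mathcal T$. Choose $N-T$ users outside $\mathcal T$, and solve the Vandermonde system $\sum_a\alpha_a^t\,\delta\omega_a=\delta_t$ over these users. Each $\delta\omega_a$ is a linear combination of the $\delta_t$, so $\Lambda_i\delta\omega_a=0$ for $i\in\mathcal T$. The colluders' offline messages are therefore unchanged as well. ∎

### B Proof of Theorem 2

Take the inputs to be independent and uniform, and measure entropy in $q$-ary symbols. For $|\mathcal T|=T$ and $i\notin\mathcal T$, delete from $P_i$ the messages exchanged with $\mathcal T$. Let $p_i(\mathcal T)d$ be the largest length of what remains, over all patterns.

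For fixed $i$ and a uniformly random $T$-set $\mathcal T$ not containing $i$,

$$\mathbb E\,p_i(\mathcal T)\le\mu. \tag{6}$$

Indeed, $p_i(\mathcal T)\le M$ always. In a dealer-free protocol the link lengths are fixed, and each link at $i$ avoids $\mathcal T$ with probability $(N-T-1)/(N-1)$.

We use the following lemma, which is proved in Appendix D.

**Lemma 1.** *The following hold for every protocol and every $\mathcal T$ of size $T$.*

*(a) Fix $1\le r<R$, sets $\mathcal U_1,\dots,\mathcal U_{r-1}$, and a set $B$ with $\mathcal T\subseteq B\subseteq\mathcal U_{r-1}$ and $|B|\ge U$. Let $K\subseteq\mathbb F_q^N$ be spanned by the indicators of $\mathcal O(\pi)\setminus B$, over all patterns $\pi$ that begin with these sets and have $\mathcal U_{r+1}=B$. Then $\dim K\le1+\sum_{i\in B\setminus\mathcal T}p_i(\mathcal T)$.*

*(b) Every pattern has $\mathcal O\supseteq\mathcal U_{R-1}$.*

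*(c) $p_i(\mathcal T)\ge1$ for all $i\notin\mathcal T$. In particular $\mu\ge1$.*

**A random pattern.** Let $N-T=n_0>n_1>\dots>n_R=\gamma$ be integers. Order the users uniformly at random. Let $\mathcal T$ be the first $T$ users and $\mathcal U_r$ the first $T+n_r$.

For $1\le r<R$, write $\mathcal H_r=(\mathcal T,\mathcal U_1,\dots,\mathcal U_{r-1},\mathcal U_{r+1})$. Let $K_r$ be the space of Lemma 1(a) with $B=\mathcal U_{r+1}$. It is determined by $\mathcal H_r$ and contains the indicator of $\mathcal O\setminus\mathcal U_{r+1}$. By (6) and Lemma 1(c),

$$\mathbb E\dim K_r\le1+\mu n_{r+1}\le2\mu n_{r+1}. \tag{7}$$

Given $\mathcal H_r$, the set $\mathcal U_r\setminus\mathcal U_{r+1}$ is a uniformly random subset of $\Omega_r=\mathcal U_{r-1}\setminus\mathcal U_{r+1}$ of size $n_r-n_{r+1}$.

**A random set rarely lies in a small subspace.** Let $K$ be a fixed subspace and let $0<s<|\Omega|$. We claim that the indicator of a uniform $s$-subset of $\Omega$ lies in $K$ with probability at most $\dim K/(|\Omega|-1)$.

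Differences of such indicators span all sum-zero vectors on $\Omega$. So we can choose $|\Omega|-1$ linearly independent indicators. Apply one uniformly random permutation of $\Omega$ to all of them. Each becomes the indicator of a uniform $s$-subset, and at most $\dim K$ of them lie in $K$. Taking expectations proves the claim.

**Choice of sizes.** By appending an idle round if necessary, assume $R=2k+1$. Let $\beta=\lfloor(\rho/2)^{1/k}\rfloor$, so that $\rho^{1/k}<2\beta+2$. If $\beta\le2$, the theorem follows from $\mu\ge1$. Otherwise put

$$n_{2j}=2\gamma\beta^{k-j}\quad(1\le j\le k),\qquad n_{2j+1}=\gamma\beta^{k-j}\quad(0\le j\le k).$$

Since $n_0=\gamma\rho\ge2\gamma\beta^k$, the sequence is strictly decreasing and $n_{r-1}\ge\beta n_{r+1}$. Hence $|\Omega_r|-1\ge(\beta-2)n_{r+1}$.

If $\mathcal O=\mathcal U_r$, the indicator of $\mathcal U_r\setminus\mathcal U_{r+1}$ lies in $K_r$. The claim and (7) give

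$$\Pr[\mathcal O=\mathcal U_r]\le\frac{2\mu}{\beta-2}\qquad(1\le r\le2k).$$

By Lemma 1(b), $\mathcal O\ne\mathcal U_R$. In a snapshot protocol these $2k$ probabilities therefore sum to one. So $\beta\le4k\mu+2$, and

$$\rho^{1/k}<8k\mu+6\le14k\mu.\qquad∎$$

For Remark 1, apply Lemma 1(a) with $r=1$ and $|B|=U$. If $\mathcal O=\mathcal U_1$ always, then $\dim K=D$. Averaging with (6) gives $D\le1+\mu\gamma$, so $\rho=1+D/\gamma\le3\mu$.

### C Proof of Theorem 3

**(Lower bound)** We use Hoeffding's bound [15]: if $X$ is the mean of $s$ values sampled without replacement from a population in $[0,1]$, then $\mathbb E\exp(t(X-\mathbb EX))\le\exp(t^2/8s)$. For $J$ such means, however dependent, Jensen's inequality gives

$$\mathbb E\max_{i\le J}(X_i-\mathbb EX_i)\le\inf_{t>0}\Big(\frac{\ln J}{t}+\frac t{8s}\Big)=\sqrt{\frac{\ln J}{2s}}. \tag{8}$$

Let $m=R-1$ and $\beta=\lfloor(\rho/2)^{1/m}\rfloor$, so that $\rho^{1/m}<2\beta+2$. If $\beta\le1$, the bound follows from $\mu\ge1$. Otherwise use the random pattern of Appendix B with $n_r=\gamma\beta^{R-r}$ for $r\ge1$.

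For $0\le r\le m$, let $s_r=n_r-n_{r+1}$, and let $a_r$ be the fraction of $\mathcal U_r\setminus\mathcal U_{r+1}$ that lies in $\mathcal O$. Then $a_0=0$ because $\mathcal O\subseteq\mathcal U_1$, and $a_m=1$ by Lemma 1(b). Since $n_0\ge2n_1$, we also have $s_{r-1}\ge s_r=(\beta-1)n_{r+1}$ for $r\ge1$.

Fix $1\le r\le m$, and let $\bar a_r$ be the fraction of $\Omega_r$ that lies in $\mathcal O$. Then

$$a_r-a_{r-1}=\frac{s_{r-1}+s_r}{s_{r-1}}\,(a_r-\bar a_r),$$

and the constant factor lies between 1 and 2.

Condition on $\mathcal H_r$. Vectors of $K_r$ are determined by some fixed set of $\dim K_r$ coordinates, so $K_r$ contains at most $2^{\dim K_r}$ zero-one vectors. One of them is the indicator of $\mathcal O\setminus\mathcal U_{r+1}$. Apply (8) to the means of all these vectors over the random sample $\mathcal U_r\setminus\mathcal U_{r+1}$ of $\Omega_r$. Averaging over $\mathcal H_r$, with concavity of the square root and (7), gives

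$$\mathbb E[a_r-a_{r-1}]\le2\sqrt{\frac{\ln2\cdot\mathbb E\dim K_r}{2s_r}}\le2\sqrt{\frac{\mu\ln2}{\beta-1}}.$$

The left sides sum to one over $r=1,\dots,m$. Hence $\beta\le1+3m^2\mu$, and $\rho^{1/m}<4+6m^2\mu\le10m^2\mu$.

**(Protocol for $T=0$)** Let $\tau=\lceil\rho^{1/(R-1)}\rceil$. For $0\le j\le R-2$, cut $[N]$ into consecutive *level-$j$ groups* of size $\tau^j$, the last possibly smaller. A group has at most $\tau$ children at the level below. There are at most $U\tau$ groups at the top level $R-2$.

Every group $v$ has an independent uniform mask $\mathbf z_v$. Its members hold $\mathbf z_v$ and the masks of its children. Each top-level mask is also encoded by a linear $(N,U)$ MDS code, and every user holds one share of $d/U$ symbols. The key length is at most $((R-2)\tau+1+\tau)d$.

In round $r\le R-1$, every remaining member of a level-$(r-1)$ group $v$ uploads $\mathbf y_v+\mathbf z_v$. For a singleton, $\mathbf y_v$ is the user's input. Otherwise it is the sum of $\mathbf y_{v'}$ over the children $v'$ from which an upload arrived in time. The members can compute it because the server forwards those uploads.

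In round $R$, each user uploads the sum of its shares of the masks of the top-level groups heard in round $R-1$. The server decodes the sum of these masks and subtracts it. It obtains the sum over the users whose level-$(r-1)$ group meets $\mathcal U_r$ for every $r\le R-1$. This set lies between $\mathcal U_R$ and $\mathcal U_1$.

For privacy, change the inputs while keeping this sum fixed, and subtract the change in each $\mathbf y_v$ from $\mathbf z_v$. The uploads of the first $R-1$ rounds stay the same. So does the decoded sum of masks, which determines every upload of round $R$. ∎

### D Proof of Lemma 1

Let $V$ be the view of the server and $\mathcal T$ under any pattern. By privacy and the independence of the inputs,

$$I(\mathbf x_{[N]\setminus\mathcal T};V)\le I\Big(\mathbf x_{[N]\setminus\mathcal T};\ \mathbf x_{\mathcal T},\sum_{i\in\mathcal O}\mathbf x_i\Big)\le d. \tag{9}$$

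We also use a substitution argument. The pair $(V,P_i)$ contains the key of user $i$ and every message that it sends or receives. Replace its input and coins by any values that produce the same outgoing messages from the same key and incoming messages. By induction over time, no message of the execution changes. The new execution has positive probability, because a user's input and coins are independent of all keys and of all other inputs and coins.

*(a)* Let $\pi^*$ be the pattern that begins with $\mathcal U_1,\dots,\mathcal U_{r-1}$ and has no further dropouts. Consider an observer who knows $V$ and $(P_i)_{i\in B\setminus\mathcal T}$ under $\pi^*$. For each $i\in B\setminus\mathcal T$, the observer substitutes a consistent input and consistent coins.

The observer can now compute the server's output, for the substituted values, under any pattern $\pi$ in the statement:

1. Everything before round $r$ is the same as under $\pi^*$.
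2. The messages sent in round $r$ are also the same. The observer discards those from users outside $\mathcal U_r$ and recomputes the server's reply.
3. From round $r+1$ on, only messages from $B$ and the server arrive. The observer knows the complete states of these parties and simulates them.

By correctness, the result is the sum over $\mathcal O(\pi)$ with the substituted inputs. Subtracting the inputs in $\mathcal O(\pi)\cap B$ leaves the true value of $\sum_{i\in\mathcal O(\pi)\setminus B}\mathbf x_i$.

Over all such $\pi$, these sums have joint entropy $d\dim K$. By (9),

$$d\dim K\le I\big(\mathbf x_{[N]\setminus\mathcal T};\,V,(P_i)_{i\in B\setminus\mathcal T}\big)\le d+d\sum_{i\in B\setminus\mathcal T}p_i(\mathcal T).$$

*(b)* Given $\pi$, choose $\mathcal T\subset\mathcal U_R$ of size $T$. Let $\pi^*$ be $\pi$ with $\mathcal U_R$ replaced by $\mathcal U_{R-1}$. The view under $\pi^*$ determines the outputs of both patterns, since the server can ignore uploads of the last round.

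By (9), the indicators of $\mathcal O(\pi)\setminus\mathcal T$ and $\mathcal O(\pi^*)\setminus\mathcal T$ are linearly dependent. Both are nonzero because $U>T$, so they are equal. Both output sets contain $\mathcal T$. Hence $\mathcal O(\pi)=\mathcal O(\pi^*)\supseteq\mathcal U_{R-1}$.

*(c)* Use the pattern without dropouts. A consistent substitution for user $i$ changes neither the output nor the other inputs, so it cannot change $\mathbf x_i$. Thus $(V,P_i)$ determines $\mathbf x_i$. Since $N-T\ge2$, the sum contains another input from outside $\mathcal T$, so $V$ is independent of $\mathbf x_i$ by privacy. Therefore $d=H(\mathbf x_i\mid V)\le H(P_i\mid V)\le p_i(\mathcal T)d$. ∎
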